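# Verification by Adding Errors: A Short Proof of the Conditional-Moment Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

What must a verifier measure to certify that a classifier is nearly optimal? For totally bounded families of rules on a fixed number of Gaussian projections, Chen proved that two conditional programs decide whether verification takes $O(1)$, $\Theta(\sqrt d)$, or $\Theta(d)$ samples. Completeness holds under Massart noise, and soundness holds under arbitrary labels.

We give a short, self-contained proof of this theorem. The prover sends a classifier together with a rule that charges it additional errors. The verifier runs one test, checking that the padded errors have the same low-order conditional moments as constant-rate noise. Added errors can only favor competitors, so soundness reduces to a weak limit. An honest prover finds the padding by the perceptron iteration. The argument uses no duality and reveals no subspace, and one protocol covers both sublinear regimes. It also determines the dimension cost at every accuracy other than two critical values.

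## 1 Introduction

A verifier with few labeled examples receives a classifier from a prover it does not trust. If the labels were flipped at exactly rate $\eta$, there would be a natural check. The classifier's errors should have rate $\eta$ conditional on the coordinates it uses, and should be conditionally uncorrelated with the other coordinates. The two programs of Chen [Che26] measure how much a competitor can gain while one or both conditions hold.

Massart noise defeats this check. Its rate is only bounded by $\eta$, so honest errors can correlate with any direction. Chen handles this by revealing an adaptively chosen subspace and testing a family of dual certificates conditional on it. We instead let the prover add errors until the natural check passes.

### 1.1 The classification and its short proof

**Theorem 1.1 (Classification, informal).** *Fix a totally bounded family of Boolean rules on $k$ Gaussian projections and a Massart bound $0<\eta<1/2$. Let $\Gamma_0\ge\Gamma_1\ge0$ be the suprema of the two conditional programs. At fixed accuracy $\varepsilon$ and constant confidence, verification has the following cost.*

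| accuracy | verifier samples |
|---|---|
| $\varepsilon>\Gamma_0$ | $O(1)$ |
| $\Gamma_1<\varepsilon<\Gamma_0$ | $\Theta(\sqrt d)$ |
| $\varepsilon<\Gamma_1$ | $\Theta(d)$ |

*The protocols are proper and need one message from a prover with $O(d)$ samples. The lower bounds hold for interactive and improper verifiers.*

Letting $\varepsilon$ be small gives Chen's classification. Theorem 3.1 below contains every assertion of his main theorem [Che26, Theorem 3.1], including the dependence on confidence for both parties. The upper bounds rest on three observations.

**Adding errors is safe.** A competitor's advantage is increasing in the candidate's error function. A bound for the padded errors therefore holds for the true errors, whoever chose the padding.

**Finitely many moments suffice.** A candidate and a competitor together involve at most $2k$ Gaussian coordinates. Weak compactness on this fixed space turns the exact constraints of the programs into finitely many approximate ones, uniformly in $d$.

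**A padding is easy to learn.** Given a linear combination of test functions, add errors exactly where it is negative. Under Massart noise this makes its correlation with the padded errors, centered at $\eta$, nonpositive. This is the condition a perceptron argument needs.

### 1.2 Relation to prior work

PAC verification was introduced in [GRSY21]. The programs and the classification are Chen's, and his proof [Che26, Appendices A and B] is the only earlier one we know. The table compares the two arguments.

| Step | [Che26] | This paper |
|---|---|---|
| Soundness | Strong duality, bounded measurable dual optimizers, lifting to a revealed subspace | Monotonicity and one weak limit |
| Verifier | Scalar and matrix tests for each point of a net of competitors | One test, involving no competitor |
| Honest prover | Grows a subspace, with new duals at each stage | Perceptron in a fixed feature space |
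| $O(1)$ and $O(\sqrt d)$ regimes | Two protocols | One protocol |
| Lower bound | Haar frames and matrix correlations | Random signs and a scalar correlation |

We retain and reprove several of Chen's elementary steps: nets by Lipschitz approximation, selection from a countable dense set, and averaging out unused Gaussian coordinates. He also adds errors at a constant rate to show that the programs are monotone in $\eta$ [Che26, Section A.8]. The new step here is to use a learned, feature-dependent padding as the certificate.

Our lower bound is Chen's argument with a simpler prior. It combines hidden-direction moment matching [DKS17], the second-moment method with random signs [IS03], and simulation of the honest prover [MS26].

Moment tests are standard in testable learning [GKK23]. Goel, Klivans, Stavropoulos, and Vasilyan [GKSV26] observed that tests suited to constant-rate noise can fail under Massart noise, and used spectral tests with polynomially many samples. Our iteration is Blackwell's approachability strategy [Bla56], analyzed like the perceptron [Nov62]. Matching moments by a combination of simple functions also underlies herding [Wel09] and the regularity lemma of [TTV09]. Lemma 2.2 is standard: see [LM19] for sharper mean estimation and [BBBY12] for inner-product statistics.

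As in Chen's main theorem, accuracy is fixed and no running time is claimed. Our upper-bound constants come from compactness and are not explicit. In particular, we do not reproduce the count of $k+O_k(\varepsilon^{-2})$ revealed directions recorded for his protocol in his appendix. His separate quantitative results on special classes and non-Gaussian features are outside our scope.

## 2 Model and Preliminaries

Fix $k\ge1$ and $0<\eta<1/2$. Let $\mathcal F$ be a nonempty family of Borel rules $\mathbb R^k\to\{-1,1\}$ that is totally bounded in the Gaussian disagreement distance $\operatorname{dist}(f,g)=\mathbb P(f\ne g)$. For $d\ge k$ put
$$
\mathcal H_d=\{h_{f,V}:x\mapsto f(V^\top x)\ :\ f\in\mathcal F,\ V\in\mathbb R^{d\times k},\ V^\top V=I_k\}.
$$
Examples $(X,Y)$ have $X\sim N(0,I_d)$ and $Y\in\{-1,1\}$. Write
$$
e_h(x)=\mathbb P(Y\ne h(x)\mid X=x),\qquad R(h)=\mathbb E\,e_h(X),\qquad \mathrm{OPT}=\inf_{h\in\mathcal H_d}R(h).
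$$
A law is *Massart* if $e_{h_*}\le\eta$ almost surely for some $h_*\in\mathcal H_d$.

**Verification.** A verifier interacts with a prover and then rejects or outputs a measurable Boolean predictor. An output is *correct* if its risk is at most $\mathrm{OPT}+\varepsilon$. There are two requirements.

- *Soundness:* for every conditional law of $Y$ and every prover, an incorrect output has probability at most $\delta$.
- *Completeness:* for every Massart law, the honest prover causes a correct output with probability at least $1-\delta$.

The verifier and honest prover have independent samples, of worst-case sizes $m_V$ and $m_P$. A verifier is *proper* if its outputs lie in $\mathcal H_d$. Unless stated otherwise, $0<\varepsilon<1$ and $0<\delta\le1/4$. Implicit constants may depend on $\mathcal F,k,\eta,\varepsilon$, but never on $d$ or $\delta$.

**Risk comparisons.** Define $\operatorname{gain}(e,D)=\mathbb E[(2e-1)D]$, which is nondecreasing in $e$ when $D\ge0$. Where two predictors disagree, exactly one errs. Hence
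$$
R(h)-R(h')=\operatorname{gain}\bigl(e_h,\mathbf 1\{h\ne h'\}\bigr).\tag{2.1}
$$
Under a Massart law, (2.1) gives $R(h)-R(h_*)\ge(1-2\eta)\operatorname{dist}(h,h_*)$ for every predictor $h$, so $\mathrm{OPT}=R(h_*)$. Since $(e_h-\eta)_+\le\mathbf 1\{h\ne h_*\}$, it follows that
$$
\|(e_h-\eta)_+\|_2^2\le\frac{R(h)-\mathrm{OPT}}{1-2\eta}.\tag{2.2}
$$

**Standard tools.** Appendix A proves the next two lemmas.

**Lemma 2.1 (Nets and learning).** *For each $b>0$, the class $\mathcal H_d$ contains a $b$-net of size $\exp(O_b(d))$, whose rules come from a finite subset of $\mathcal F$ independent of $d$. Under any label law, $O_b(d+\log(1/\delta))$ examples suffice to find $h\in\mathcal H_d$ with $R(h)\le\mathrm{OPT}+b$, with probability at least $1-\delta$.*

**Lemma 2.2 (Estimating and testing a mean).** *Let $\Xi\in\mathbb R^q$ have mean $\mu$ and satisfy $\mathbb E\langle\Xi,w\rangle^2\le\|w\|^2$ for all $w$. Let $0<\tau\le1$. With failure probability at most $\delta$:*

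*(a) $O(\tau^{-2}(q+\log(1/\delta)))$ samples suffice to estimate $\mu$ within Euclidean distance $\tau$;*

*(b) $O(\tau^{-2}\sqrt q\log(1/\delta))$ samples suffice to accept if $\|\mu\|\le\tau/2$ and reject if $\|\mu\|>\tau$.*

## 3 The Classification by Padding

How much can a competitor gain when the candidate's errors resemble constant-rate noise? Let $U,G\sim N(0,I_k)$ be independent. For $f,g\in\mathcal F$ and a $k\times k$ matrix $A$ with $\|A\|_{\rm op}\le1$, put
$$
B_A=(I_k-A^\top A)^{1/2},\qquad D_{f,g,A}(u,z)=\mathbf 1\{f(u)\ne g(A^\top u+B_Az)\}.
$$
Let $\mathcal D$ be the set of these indicators. For a vector $z$ of any length, write $\chi_0(z)=1$ and $\chi_1(z)=(1,z)$. For $j\in\{0,1\}$, let $\mathcal E_j$ consist of the Borel functions $a:\mathbb R^k\to[0,1]$ with
$$
\mathbb E[(a(G)-\eta)\chi_j(G)]=0.
$$
Thus $\mathcal E_0$ requires $\mathbb Ea=\eta$, and $\mathcal E_1$ also requires $\mathbb E[Ga]=0$. Chen's programs and their suprema are
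$$
J_j(f,g,A)=\mathbb E_U\sup_{a\in\mathcal E_j}\mathbb E_G\bigl[(2a(G)-1)D_{f,g,A}(U,G)\bigr],\qquad \Gamma_j=\sup_{f,g,A}J_j(f,g,A).
$$
We have $\Gamma_0\ge\Gamma_1\ge0$, because $\mathcal E_1\subset\mathcal E_0$ and $D_{f,f,I_k}=0$.

**Theorem 3.1 (Dimension classification).** *Fix $\mathcal F,k,\eta,\varepsilon$, and let $j\in\{0,1\}$ and $d\ge k$.*

*(i) There is a sound and complete proper verifier with $m_V=O(d+\log(1/\delta))$ that needs no help from the prover.*

*(ii) If $\varepsilon>\Gamma_j$, there is a sound and complete proper one-message protocol with*
$$
m_V=O\bigl(d^{j/2}\log(1/\delta)\bigr),\qquad m_P=O(d+\log(1/\delta)).
$$

*(iii) Suppose $\varepsilon<\gamma<J_j(f,g,A)$ and $d\ge2k$. Let $Q$ be the law whose label is $f(X_1,\dots,X_k)$ flipped independently with probability $\eta$. Every verifier that is sound with $\delta=1/3$, and complete with $\delta=1/3$ at the single law $Q$, satisfies*
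$$
m_V+\left\lceil\frac5{(\gamma-\varepsilon)^2}\right\rceil>\frac1{25}\left\lfloor\frac{d-k}k\right\rfloor^{(j+1)/2}.
$$
*This holds with arbitrary interaction and improper outputs.*

Part (iii) applies whenever $\varepsilon<\Gamma_j$, so Theorem 1.1 follows. Chen's hypothesis that $J_j\le0$ everywhere is the case $\Gamma_j=0$, where (ii) applies at every accuracy. His three regimes are $\Gamma_0=0$, then $\Gamma_0>\Gamma_1=0$, and finally $\Gamma_1>0$.

### 3.1 A worked example: one-sided noise

Suppose the candidate $h$ equals the target and ignores $x_d$, and let $e_h(x)=\eta\mathbf 1\{x_d>0\}$. This is a Massart law, yet $\mathbb E[X_de_h]=\eta/\sqrt{2\pi}$, so a test for vanishing first moments rejects it.

Now also count each correctly classified example as an error with probability $p(x)=\eta\mathbf 1\{x_d\le0\}$. The padded error function $e_h+(1-e_h)p$ is identically $\eta$, and the test passes.

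For any $e_h\le\eta$, the choice $p=(\eta-e_h)/(1-e_h)$ has the same effect. The prover cannot learn this arbitrary function of $d$ variables from $O(d)$ examples. We show that it only needs to match $O(d^j)$ moments.

### 3.2 Finitely many moments suffice

Call a Borel function $e:\mathbb R^k\times\mathbb R^k\to[0,1]$ *balanced* if $\mathbb E[(e(U,G)-\eta)\chi_j(G)\mid U]=0$. Equivalently, $e(u,\cdot)\in\mathcal E_j$ for almost every $u$.

**Lemma 3.2 (Joint form of the programs).** *$J_j(f,g,A)$ is the supremum of $\operatorname{gain}(e,D_{f,g,A})$ over balanced $e$.*

*Proof.* Take an $L^2$-dense sequence $a_1,a_2,\dots$ in $\mathcal E_j$. The inner supremum defining $J_j$ can be taken over this sequence, so it is Borel in $u$. Conditioning on $U$ shows that a balanced $e$ has gain at most $J_j$. Conversely, given $b>0$, let $n(u)$ be the first index that comes within $b$ of the inner supremum at $u$. Then $e(u,z)=a_{n(u)}(z)$ is Borel and balanced, with gain at least $J_j-b$. □

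Fix an orthonormal basis $\varphi_1,\varphi_2,\dots$ of $L^2(N(0,I_k))$, such as the Hermite polynomials, and define
$$
\psi_m(u,z)=\bigl(\varphi_i(u)\chi_j(z)\bigr)_{i\le m}.
$$
Given a candidate $h=h_{f,V}$, complete $V$ to an orthonormal basis of $\mathbb R^d$ by a fixed convention. Write $X=(U,Z)$ in this basis, so that $h(X)=f(U)$. The vector $\psi_m(X)=\psi_m(U,Z)$ has $q\le md^j$ coordinates, and they are orthonormal in $L^2$.

**Lemma 3.3 (Approximate balance bounds every gain).** *If $\varepsilon>\Gamma_j$, there is an integer $m$, independent of $d$, with the following property. For all $d\ge2k$, all $h,h'\in\mathcal H_d$, and all Borel $e:\mathbb R^d\to[0,1]$,*
$$
\bigl\|\mathbb E[(e-\eta)\psi_m]\bigr\|\le\frac1m\quad\Longrightarrow\quad\operatorname{gain}(e,\mathbf 1\{h\ne h'\})\le\varepsilon,
$$
*where $\psi_m$ is formed in the coordinates of $h$.*

*Proof.* We first reduce to $2k$ coordinates. Write $h'(X)=g(A^\top U+C^\top Z)$, where $A^\top A+C^\top C=I_k$. Since $d-k\ge k$, polar decomposition gives $C=KB_A$ with $K^\top K=I_k$. Then $G=K^\top Z$ is standard Gaussian and independent of $U$, and $\mathbf 1\{h\ne h'\}=D_{f,g,A}(U,G)$.

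Replacing $e$ by $\mathbb E[e\mid U,G]$ preserves the gain. Its moments against $\psi_m(U,G)$ still have norm at most $1/m$. Indeed, the scalar moments are unchanged, and each block of first moments is multiplied by the contraction $K^\top$.

If no $m$ works, we therefore obtain, for every $m$, a function $e_m:\mathbb R^{2k}\to[0,1]$ and an indicator $D_m\in\mathcal D$ with
$$
\bigl\|\mathbb E[(e_m-\eta)\psi_m(U,G)]\bigr\|\le1/m,\qquad\operatorname{gain}(e_m,D_m)>\varepsilon.
$$
Each member of $\mathcal D$ is the disagreement indicator of two members of $\mathcal H_{2k}$. Hence $\mathcal D$ is totally bounded in $L^2$ by Lemma 2.1. Along a subsequence, $D_m$ converges in $L^2$ to some $D$, and $e_m$ converges weakly in $L^2$ to some $e_\infty$ with values in $[0,1]$.

Weak convergence gives $\mathbb E[(e_\infty-\eta)\varphi_i(U)\chi_j(G)]=0$ for every $i$. Since the $\varphi_i$ form a basis, $e_\infty$ is balanced. Lemma 3.2 gives $\operatorname{gain}(e_\infty,D_m)\le\Gamma_j$, and so
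$$
\varepsilon-\Gamma_j<2\,\mathbb E[(e_m-e_\infty)D_m]\le2\,\mathbb E[(e_m-e_\infty)D]+2\|D_m-D\|_2\longrightarrow0.
$$
This contradicts $\varepsilon>\Gamma_j$. □

### 3.3 Learning and checking the padding

Fix a candidate $h$, and write $\psi=\psi_m$ and $E_h=\mathbf 1\{Y\ne h(X)\}$. A *padding* is a Borel function $p:\mathbb R^d\to[0,1]$. Each example yields the vector
$$
\Xi_p=\bigl(E_h+(1-E_h)p(X)-\eta\bigr)\psi(X),
$$
whose mean is
$$
\mu(p)=\mathbb E\bigl[(e_h+(1-e_h)p-\eta)\psi\bigr].
$$
The scalar factor in $\Xi_p$ lies in $[-1,1]$, so $\mathbb E\langle\Xi_p,w\rangle^2\le\mathbb E\langle\psi,w\rangle^2=\|w\|^2$ under every label law. Thus $\|\mu(p)\|\le1$, and Lemma 2.2 applies to $\Xi_p$. Note also that $\mu$ is affine in $p$.

**Lemma 3.4 (Perceptron padding).** *Suppose $\|(e_h-\eta)_+\|_2\le\xi$, where $0<\xi\le1$. From $O_\xi(q+\log(1/\delta))$ examples one can find, with probability at least $1-\delta$, a padding $p$ with $\|\mu(p)\|\le4\sqrt\xi$. It is an average of $\lceil1/\xi\rceil$ functions of the form $p_w=\mathbf 1\{\langle w,\psi\rangle<0\}$.*

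*Proof.* The padded error for $p_w$ equals $1$ where $\langle w,\psi\rangle<0$, and equals $e_h$ elsewhere. The first region contributes nonpositively to $\langle w,\mu(p_w)\rangle$. By Cauchy–Schwarz,
$$
\langle w,\mu(p_w)\rangle\le\mathbb E\bigl[(e_h-\eta)_+\,|\langle w,\psi\rangle|\bigr]\le\xi\|w\|.\tag{3.1}
$$

Set $T=\lceil1/\xi\rceil$ and $w_0=0$. For $t=0,\dots,T-1$, apply Lemma 2.2(a) to fresh examples to obtain $\widehat\mu_t$ within $\xi$ of $\mu(p_{w_t})$, with failure probability at most $\delta/T$. Put $w_{t+1}=w_t+\widehat\mu_t$.

Suppose all estimates succeed. Then $\|\widehat\mu_t\|\le2$ and $\|w_t\|\le2t$. By (3.1), $\langle w_t,\widehat\mu_t\rangle\le2\xi\|w_t\|\le4\xi t$, so
$$
\|w_{t+1}\|^2\le\|w_t\|^2+8\xi t+4.
$$
Summing gives $\|w_T\|^2\le4\xi T^2+4T\le8\xi T^2$. Since $\mu$ is affine, the average $p=T^{-1}\sum_{t<T}p_{w_t}$ satisfies
$$
\|\mu(p)\|\le\|w_T\|/T+\xi\le\sqrt{8\xi}+\xi\le4\sqrt\xi.\qquad\square
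$$

*Proof of Theorem 3.1(i) and (ii).* For (i), the verifier runs the learner of Lemma 2.1 itself. This also proves (ii) for $d<2k$, so assume $d\ge2k$. Take $m$ from Lemma 3.3 and put $\xi=(8m)^{-2}$. Each step below is run with failure probability at most $\delta/3$.

1. The prover uses Lemma 2.1 to learn $h=h_{f,V}$ with excess risk at most $\min\{\varepsilon,(1-2\eta)\xi^2\}$.
2. The prover runs Lemma 3.4 and sends $f$, $V$, and the vectors $w_0,\dots,w_{T-1}$ that define $p$.
3. The verifier rejects a malformed message. Otherwise it draws its sample and applies Lemma 2.2(b) to $\Xi_p$ with $\tau=1/m$. It outputs $h$ if the test accepts, and rejects otherwise.

Since $q\le md^j$, both sample counts are as claimed.

*Completeness.* Under a Massart law, step 1 and (2.2) give $\|(e_h-\eta)_+\|_2\le\xi$. Step 2 then gives $\|\mu(p)\|\le1/(2m)$, so the test accepts. The output is correct by step 1.

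*Soundness.* Fix any label law and any well-formed message. If $\|\mu(p)\|>1/m$, the test rejects with probability at least $1-\delta/3$. Otherwise Lemma 3.3 applies to $e=e_h+(1-e_h)p$, which satisfies $e_h\le e\le1$. For every $h'\in\mathcal H_d$,
$$
R(h)-R(h')=\operatorname{gain}(e_h,\mathbf 1\{h\ne h'\})\le\operatorname{gain}(e,\mathbf 1\{h\ne h'\})\le\varepsilon.
$$
Thus $h$ is correct. □

### 3.4 Matching lower bounds

We use Mehler's formula [O'D14, Section 11.2]. Let $G,G'$ be jointly Gaussian, each with law $N(0,I_k)$, and let $\mathbb E[GG'^\top]=\rho I_k$. If $a\in L^2(N(0,I_k))$ has orthonormal Hermite coefficients $\widehat a(\alpha)$, then
$$
\mathbb E[a(G)a(G')]=\sum_{\alpha\in\mathbb Z_{\ge0}^k}\rho^{|\alpha|}\,\widehat a(\alpha)^2.\tag{3.2}
$$

*Proof of Theorem 3.1(iii).* Put $r=\lfloor(d-k)/k\rfloor$, $\ell=\lceil5/(\gamma-\varepsilon)^2\rceil$, and $n=m_V+\ell$. Suppose for contradiction that $n\le r^{(j+1)/2}/25$.

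**The alternatives.** Lemma 3.2 supplies a balanced $e$ with $\operatorname{gain}(e,D_{f,g,A})\ge\gamma$. Split the first $k(r+1)$ coordinates of $X$ into blocks $U,Z_1,\dots,Z_r\in\mathbb R^k$. For $s\in\{-1,1\}^r$, let
$$
G_s=r^{-1/2}\sum_{i=1}^rs_iZ_i,
$$
and let $P_s$ be the law whose label is $f(U)$ flipped with probability $e_s=e(U,G_s)$. Under $P_s$, the predictor $f(U)$ has risk $\eta$. The competitor $g(A^\top U+B_AG_s)$ belongs to $\mathcal H_d$, because its frame has Gram matrix $A^\top A+B_A^2=I_k$. By (2.1), $\mathrm{OPT}\le\eta-\gamma$ under every $P_s$. Under $Q$, every predictor has risk at least $\eta$.

**The mixture is close to $Q$.** Let $L_s=dP_s/dQ$. Summing over the two labels gives
$$
\mathbb E_Q[L_sL_{s'}]=\mathbb E\left[\frac{e_se_{s'}}\eta+\frac{(1-e_s)(1-e_{s'})}{1-\eta}\right]=1+\frac{\mathbb E[(e_s-\eta)(e_{s'}-\eta)]}{\eta(1-\eta)}.
$$
We have $\mathbb E[G_sG_{s'}^\top]=\rho I_k$ with $\rho=\langle s,s'\rangle/r$. For almost every $u$, the function $e(u,\cdot)-\eta$ has no Hermite terms of degree at most $j$. Its squared norm is at most $\eta(1-\eta)$, since $e^2\le e$. Applying (3.2) conditional on $U$ yields
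$$
0\le\mathbb E_Q[L_sL_{s'}]\le1+|\rho|^{j+1}.
$$

Take $s,s'$ independent and uniform, and put $\overline P=\mathbb E_sP_s^{\otimes n}$ and $S=\sqrt r\rho$. Then
$$
1+\chi^2(\overline P\,\|\,Q^{\otimes n})=\mathbb E_{s,s'}\bigl(\mathbb E_Q[L_sL_{s'}]\bigr)^n\le\mathbb E\exp\frac{|S|^{j+1}}{25}\le\mathbb E\exp\frac{1+S^2}{25}.
$$
As a normalized sum of independent signs, $S$ satisfies $\mathbb E\exp(\lambda S)\le\exp(\lambda^2/2)$. With an independent $\omega\sim N(0,1)$,
$$
\mathbb E\exp(S^2/25)=\mathbb E\exp(\sqrt2\,\omega S/5)\le\mathbb E\exp(\omega^2/25)=\sqrt{25/23}.
$$
Since $\exp(1/25)\sqrt{25/23}<10/9$, we obtain $\mathrm{TV}(\overline P,Q^{\otimes n})\le\frac12\sqrt{\chi^2}<1/6$.

**A verifier would distinguish them.** Given $n$ examples from an unknown law, run the verifier on the first $m_V$. Let it interact with the honest prover for $Q$, whose examples we simulate from $Q$. Under each $P_s$, this is a permitted dishonest strategy. Answer "$Q$" exactly when the verifier outputs a predictor whose empirical risk on the other $\ell$ examples is at least $\eta-(\gamma-\varepsilon)/2$.

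By Hoeffding's inequality, the empirical risk deviates by $(\gamma-\varepsilon)/2$ or more in a given direction with probability at most $\exp(-5/2)<1/12$. Under $Q$, completeness makes us answer "$Q$" with probability at least $2/3-1/12$. Under each $P_s$, a correct output has risk at most $\eta-(\gamma-\varepsilon)$, so soundness bounds that probability by $1/3+1/12$. The gap is at least $1/6$, contradicting the total variation bound. □

## 4 Conclusion

The conditional programs describe errors that imitate constant-rate noise, and an honest prover can pad Massart errors until they do so approximately. Verification then amounts to testing whether a mean in dimension $O(d^j)$ is small, which costs $O(d^{j/2})$ samples. When balanced errors can conceal a gain larger than $\varepsilon$, hiding them behind random signs forces $\Omega(d^{(j+1)/2})$ samples.

## A Proofs of the standard tools

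### A.1 Nets and learning

*Proof of Lemma 2.1.* Choose a finite $b/2$-net $\mathcal F_0\subset\mathcal F$. Lipschitz functions are dense in Gaussian $L^1$, so each $f\in\mathcal F_0$ is within $b/4$ of one. Let $L>0$ bound these finitely many Lipschitz constants. For $f\in\mathcal F_0$ and frames $V,W$,
$$
2\operatorname{dist}(h_{f,V},h_{f,W})=\mathbb E|f(V^\top X)-f(W^\top X)|\le b/2+L\|V-W\|_F.
$$
The frames lie in a ball of radius $\sqrt k$ in $\mathbb R^{dk}$. By the volume bound they contain a $b/(2L)$-net of size at most $(1+4L\sqrt k/b)^{dk}$. Pairing it with $\mathcal F_0$ gives a $b$-net of $\mathcal H_d$.

To learn, minimize empirical risk over a $b/2$-net. Hoeffding's inequality and a union bound make all its empirical risks accurate to $b/4$ with the stated sample size. Since $|R(h)-R(h')|\le\operatorname{dist}(h,h')$, the minimizer has risk at most $\mathrm{OPT}+b$. □

### A.2 Estimating and testing a mean

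*Proof of Lemma 2.2.* If a statistic lies in an interval with probability at least $3/4$, then the median of $O(\log(1/\delta))$ independent copies does so with probability at least $1-\delta$, by Hoeffding's inequality.

(a) Take a $1/2$-net of the unit sphere with at most $5^q$ points. For a unit vector $w$, Chebyshev's inequality puts the average of $\lceil64/\tau^2\rceil$ copies of $\langle\Xi,w\rangle$ within $\tau/4$ of $\langle\mu,w\rangle$ with probability at least $3/4$. Using $O(q+\log(1/\delta))$ such blocks, with probability at least $1-\delta$ the medians $y_w$ satisfy $|y_w-\langle\mu,w\rangle|\le\tau/4$ on the whole net.

Output the least-norm vector $\widehat\mu$ satisfying the same inequalities, or zero if there is none. On this event, $|\langle\widehat\mu-\mu,w\rangle|\le\tau/2$ on the net, so $\|\widehat\mu-\mu\|\le\tau$.

(b) Let $M,M'$ be the means of two independent batches of size $n=\lceil192\sqrt q/\tau^2\rceil$. Put $\Sigma=\operatorname{Cov}(\Xi)\preceq I_q$ and $\sigma=\max\{\|\mu\|,\tau\}$. The statistic $\langle M,M'\rangle$ has mean $\|\mu\|^2$ and variance
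$$
\frac{2\mu^\top\Sigma\mu}n+\frac{\operatorname{tr}(\Sigma^2)}{n^2}\le\frac{2\sigma^2}n+\frac q{n^2}\le\frac{\sigma^4}{64}.
$$
It is therefore within $\sigma^2/4$ of $\|\mu\|^2$ with probability at least $3/4$. In that case it is at most $\tau^2/2$ when $\|\mu\|\le\tau/2$, and exceeds $3\tau^2/4$ when $\|\mu\|>\tau$. Accept if the median of $O(\log(1/\delta))$ copies is at most $\tau^2/2$. □

## References

[BBBY12] Maria-Florina Balcan, Eric Blais, Avrim Blum, and Liu Yang. Active property testing. In *FOCS*, pages 21–30, 2012.

[Bla56] David Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6(1):1–8, 1956.

[Che26] Thomas Y. Chen. The conditional geometry of statistical verification. Manuscript, October 2026.

[DKS17] Ilias Diakonikolas, Daniel M. Kane, and Alistair Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*, 2017.

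[GKK23] Aravind Gollakota, Adam R. Klivans, and Pravesh K. Kothari. A moment-matching approach to testable learning and a new characterization of Rademacher complexity. In *STOC*, pages 1657–1670, 2023.

[GKSV26] Surbhi Goel, Adam R. Klivans, Konstantinos Stavropoulos, and Arsen Vasilyan. Testing noise assumptions of learning algorithms. In *COLT*, 2026. arXiv:2501.09189.

[GRSY21] Shafi Goldwasser, Guy N. Rothblum, Jonathan Shafer, and Amir Yehudayoff. Interactive proofs for verifying machine learning. In *ITCS*, pages 41:1–41:19, 2021.

[IS03] Yuri I. Ingster and Irina A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[LM19] Gábor Lugosi and Shahar Mendelson. Sub-Gaussian estimators of the mean of a random vector. *Annals of Statistics*, 47(2):783–794, 2019. arXiv:1702.00482.

[MS26] Saachi Mutreja and Jonathan Shafer. PAC verification of statistical algorithms. *Theory of Computing*, 22(5):1–40, 2026.

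[Nov62] Albert B. J. Novikoff. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, pages 615–622, 1962.

[O'D14] Ryan O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[TTV09] Luca Trevisan, Madhur Tulsiani, and Salil Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In *CCC*, pages 126–136, 2009.

[Wel09] Max Welling. Herding dynamical weights to learn. In *ICML*, 2009.
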